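# The Cost of Mediation Analysis under Sample Selection Bias: What to Measure, and on Whom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediation analysis that corrects for sample selection needs covariates and mediators from the selected patients, and some covariates from the whole target population. We ask which measurements suffice and how to find the cheapest ones. We give a necessary and sufficient graphical criterion for a selected path-specific formula in which mediators may go unrecorded. On a class of graphs that includes the motivating liver transplantation models, no method succeeds where the formula fails. Confounding, mediation and selection each lead to a minimum cut problem, but any two of them together make the cheapest design NP-hard to find. For mediation with either of the other two, a polynomial-time algorithm comes within a factor 4/3 of the optimal cost. For confounding with selection the factor is 2. Both factors are optimal under the Unique Games Conjecture. The factor 4/3 also covers all three together when every recorded covariate is recorded for the whole population.

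**Keywords:** Causal Inference, Mediation Analysis, Multiway Cut, Selection Bias, Study Design

## 1 Introduction

Studies of health disparities often depend on variables that are expensive to obtain. Social support or access to transportation may have to be extracted from clinical notes. The expense is greater for patients who left the care process early and have thinner records.

Liver transplantation is an example. Khan et al. (2025) decompose the effect of socioeconomic position on transplant listing, using only the patients who completed evaluation. They correct for this selection with covariates known for everyone referred, and give sufficient conditions for the correction to work. Their path-specific formula uses every mediator, yet their application omits the disease-related mediators and names other variables that future studies might collect. This suggests a question: what is the least that must be measured, and on whom?

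For total effects under confounding alone, a cheapest adjustment set is a minimum cut (van der Zander et al., 2019; Smucler and Rotnitzky, 2022). Saadati and Tian (2019) find minimum adjustment sets with missing data. Correa et al. (2018) characterize and list the adjustment pairs that are valid under selection, but the list can be exponentially long. Without selection, Shpitser and VanderWeele (2011) give a complete criterion for the mediation formula, and Shpitser (2013) characterizes identification of path-specific effects. Other design questions concern interventions (Akbari et al., 2022) and refinements of the graph (Väänänen et al., 2026). We know of no work on the cheapest measurements for mediation, with or without selection.

This paper makes three contributions. First, we characterize the measurements for which a selected path-specific formula is valid, and give a class of graphs on which they are the only ones that identify the effect. Second, we show that handling mediation and selection together is computationally harder than handling either alone. Third, we determine how closely the cheapest design can be approximated, in every case but one. The main technical step is a new rounding of a linear program. We then apply the results to the transplantation graphs.

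## 2 Background

### 2.1 Graphs and Path-Specific Effects

Let $G$ be a directed acyclic graph (DAG) containing an exposure $X$, an outcome $Y$ that descends from $X$, and a childless binary selection node $S$. Unmeasurable variables are included as vertices, and $u\leftrightarrow v$ abbreviates an unmeasurable common parent. A vertex counts as its own ancestor and descendant.

Let $C$ be the set of vertices other than $X$ on directed paths from $X$ to $Y$. The *mediators* are the members of $C\setminus\{Y\}$. The *covariates* are the vertices outside $\mathrm{De}(C)\cup\{X,S\}$. The proper backdoor graph $G^{pbd}$ is $G$ without the edges from $X$ into $C$.

An edge-consistent path set $\pi$ consists of the causal paths whose first edge enters some set $A\subseteq \mathrm{Ch}(X)\cap C$. Let $B$ contain the other children of $X$ in $C$. The total effect is the case $B=\emptyset$.

A *model* is a strictly positive distribution $p$ that factorizes according to $G$, together with two distinct values $x,x'$ of $X$. State spaces are finite and of any size. Let $p^{x,x'}$ be obtained by substituting $x$ for $X$ in the factors of $A$, and $x'$ in the factors of $B$. Our target is
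$$\theta(y)=p^{x,x'}(y).$$
This is the distribution of $Y(\pi,x,x')$ under the extended graph model or under independent errors (Shpitser and Tchetgen Tchetgen, 2016; Malinsky et al., 2019).

Write $G(J;W)$ for the graph obtained from $G^{pbd}$ by keeping only the ancestors of $J\cup W$ and then deleting all edges that leave vertices of $W$. Connectivity ignores edge directions. For disjoint $J_1,J_2,W$, the set $W$ d-separates $J_1$ from $J_2$ in $G^{pbd}$ if and only if they are disconnected in $G(J_1\cup J_2;W)$. This pruning rule holds in any DAG (Darwiche, 2009, Chapter 4).

### 2.2 Adjustment under Selection

Let $Z^T\subseteq Z$ be sets of covariates, with $Z^T$ recorded for the whole population. The Generalized Adjustment Criterion (GAC) of Correa et al. (2018) requires $X\perp Y\mid Z,S$ and $Y\perp S\mid Z^T$ in $G^{pbd}$. The total effect is then the average of $p(y\mid x,z,S=1)$ with respect to
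$$q(z)=p(z\setminus z^T\mid z^T,S=1)\,p(z^T).$$

### 2.3 Cut Problems

*UG-hard* means NP-hard assuming the Unique Games Conjecture. A proof of the conjecture has been announced (OpenAI, 2026). Granting it, every UG-hardness statement below is plain NP-hardness. We use three known results.

**(F1)** A minimum-weight set of hyperedges whose removal disconnects two given vertex sets can be found in polynomial time (Lawler, 1973).

**(F2)** Disconnecting three terminals from one another at minimum weight is NP-hard (Dahlhaus et al., 1994). In hypergraphs it is UG-hard to approximate within any constant below $4/3$ (Ene et al., 2013).

**(F3)** Suppose variables take labels in a fixed finite set, some variables are pinned to given labels, and we minimize a weighted sum of predicates from a fixed finite family containing $\mathbf 1\{u\ne v\}$. The *basic linear program* gives each variable a distribution on labels, gives each constraint a joint distribution with those marginals, and minimizes expected cost. If some instance has optimum greater than $\alpha$ times the value of this program, then approximation within $\alpha$ is UG-hard (Ene et al., 2013, Section 4 of the full version).

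## 3 Measurement Designs for Path-Specific Effects under Selection Bias

### 3.1 A Complete Criterion

**Definition 1. Design.** A design is a triple $(Z,Z^T,M)$, where $Z^T\subseteq Z$ are sets of covariates and $M$ is a set of mediators. Its data are the distribution of $(X,Y,Z,M)$ given $S=1$ and the distribution of $Z^T$.

Order $M$ topologically as $M_1,\dots,M_k$, and put $M_{k+1}=Y$. A *pattern* assigns to each $i$ a symbol $x_i\in\{x,x'\}$. The *selected path-specific formula* is
$$\Psi(y)=\sum_{z,m}q(z)\prod_{i=1}^{k+1}p(m_i\mid m_1,\dots,m_{i-1},X=x_i,z,S=1).\tag{1}$$
With one mediator and the pattern $(x',x)$, this is the selected mediation formula of Khan et al.

**Definition 2. Admissible Design.** Let $H=G(\{X,Y,S\};Z\cup M)$ and $H^T=G(\{Y,S\};Z^T)$. A design is admissible if

1. $X$ is disconnected from $C$ in $H$,
2. $A$ is disconnected from $B$ in $H$, and
3. $S$ is disconnected from $C$ in $H^T$.

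**Theorem 1.** *There is a pattern for which $\Psi=\theta$ in every model if and only if the design is admissible. One may take $x_i=x'$ when $M_i$ is connected to $B$ in $H$, and $x_i=x$ otherwise.*

All proofs are in the appendix. Conditions 1 and 3 together are the GAC. Condition 2 is the counterpart, for adjustment, of the recanting district criterion.

The criterion permits unrecorded mediators, and confounding among mediators that receive the same exposure value. Consider Figure 3(a) of Khan et al., the complete DAG on $X,M_1,M_2,Y$, with $A=\{M_1\}$. Their sufficient condition fails there because of the path $M_2\leftarrow M_1\to Y$. Theorem 1 shows that recording $M_1$ alone is enough.

An inadmissible design might still identify $\theta$ by another formula. Call $G$ *prognostic* if every vertex other than $X$ and $S$ is an ancestor of $Y$ in $G^{pbd}$, and every member of $C$ is a child of $X$. Every causal graph drawn by Khan et al. is prognostic, before extended nodes are inserted.

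**Theorem 2.** *If $G$ is prognostic, the data of a design determine $\theta$ in every model if and only if the design is admissible.*

### 3.2 The Cheapest Design

Let $c(v)$ be the cost of recording $v$ for the selected patients, and $d(v)$ the extra cost of recording it for everyone. Costs are nonnegative rationals or $\infty$. A variable already on file costs zero. A design costs
$$\sum_{v\in Z\cup M}c(v)+\sum_{v\in Z^T}d(v).$$

We distinguish three *complications*. **Confounding** is present if $X$ has a neighbor other than $S$ in $G^{pbd}$. **Mediation** is present if $A$ and $B$ are both nonempty. **Selection** is present if $S$ has a parent.

**Theorem 3.** *If at most one complication is present, a cheapest admissible design can be found in polynomial time. For each pair of complications the problem is NP-hard, even on prognostic graphs with at most one mediator.*

By Theorem 2, the hardness remains if any identification method is allowed.

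Say that a class of instances has *threshold* $\alpha$ if a polynomial-time algorithm always finds an admissible design of cost at most $\alpha$ times the optimum and, when $\alpha>1$, achieving any smaller constant is UG-hard.

**Theorem 4.** *The thresholds are as follows.*

| Complications present | All designs | Designs with $Z^T=Z$ |
|---|---|---|
| At most one | $1$ | $1$ |
| Mediation and selection | $4/3$ | $4/3$ |
| Mediation and confounding | $4/3$ | $4/3$ |
| Confounding and selection | $2$ | $1$ |
| All three | between $2$ and $7/3$ | $4/3$ |

To describe the $4/3$ algorithm, let $K$ and $K^T$ be the sets of ancestors in $G^{pbd}$ of $\{X,Y,S\}$ and of $\{Y,S\}$. For $v\in K$, let the hyperedge $e_v$ consist of $v$ and its $G^{pbd}$-children in $K$. Recording $v$ removes $e_v$. In the cut problems we put $c(v)=\infty$ if $v$ is neither a covariate nor a mediator, and $d(v)=\infty$ if $v$ is not a covariate.

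Given $R\subseteq\{X,S\}$, a *labelling* assigns to each vertex of $K$ one of $\mathsf A,\mathsf B,\mathsf O$. The sets $A,B,R$ must receive $\mathsf A,\mathsf B,\mathsf O$ respectively, and no vertex of $C$ may receive $\mathsf O$. We pay $c(v)$ if $e_v$ has more than one label. We also pay $d(v)$ if it has both $\mathsf O$ and another label.

Following Călinescu et al. (2000), relax each label to a point $\lambda=(\lambda^A,\lambda^B,\lambda^O)$ of the probability simplex. The sets $A,B,R$ sit at their corners, and $\lambda^O=0$ on $C$. For a finite set $E$ of points, put
$$s(E)=1-\min_E\lambda^A-\min_E\lambda^B-\min_E\lambda^O,\qquad t(E)=\max_E\lambda^O-\min_E\lambda^O .$$
We solve the linear program
$$\min\ \sum_{v\in K}\big[c(v)\,s(e_v)+d(v)\,t(e_v)\big],\tag{2}$$
in which an infinite cost forces the corresponding $s$ or $t$ to vanish.

The known $4/3$ roundings for three terminals (Garg et al., 2004; Ene et al., 2013) may give the undecided middle region to any terminal. That fails here, because a hyperedge with $t(e_v)=0$ must never be split between $\mathsf O$ and another label. Lemma 2 obtains the same factor while assigning $\mathsf O$ by a threshold on $\lambda^O$ alone.

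## 4 Case Study: Planning Measurements for Liver Transplant Listing

We use the graphs of Khan et al. and analyze no patient data. In their Figure 5, the exposure affects listing directly, through psychosocial review, and through disease-related variables. Baseline social determinants affect all of these variables and selection. For the effect through the review, take $B=\{\text{review}\}$. A design is admissible exactly when it records the review for evaluated patients and the baseline determinants for everyone. This is the design they used. By Theorem 2, no part of it can be dropped, whatever the method of analysis.

Their Figure 6 adds transportation and health literacy, which are children of the exposure and parents of both earlier mediators. The effect along exposure $\to$ review $\to$ listing is then identified exactly when both new variables are also recorded. The effect along all paths through transportation needs no mediator other than transportation. If transportation also causes dropout, condition 3 fails for every design, and no external data on covariates can identify these effects.

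Costs matter once the baseline determinants are treated individually. Take $X\to M_1\to Y$ and $X\to Y$, with $M_1$ free. Add a covariate $U$ with edges
$$U\to W_1\to S,\qquad U\to W_2\to M_1,\qquad U\to Y.$$
Let $c(W_1)=c(W_2)=1$ and $c(U)=1+\varepsilon$, with $d=0$ for these covariates. The cheapest remedy for selection is $W_1$, and the cheapest for mediation is $W_2$. Recording $U$ handles both. Planning for the two separately can therefore cost almost twice the optimum, whereas the algorithm of Theorem 4 never exceeds $4/3$ times it.

## 5 Conclusion

The measurements needed for a selected mediation analysis are described exactly by three disconnection conditions. Each is easy to satisfy at least cost, while any two together are hard. For mediation with selection, the best worst-case guarantee is $4/3$.

We have not determined the threshold for all three complications with unrestricted designs, which lies between $2$ and $7/3$. Outside prognostic graphs, our results concern formula (1), and other formulas may need fewer measurements. We have also assumed a single exposure vertex, external data on covariates only, and costs that ignore statistical precision.

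## A Appendix

### A.1 Lemmas

Write $H_0=G(\{X,Y,S\};Z)$. In $H_0$ and in $H^T$, every vertex of $C$ is connected to $Y$. Call a design *reduced* if $Z\subseteq K$ and $Z^T\subseteq K^T$.

**Lemma 1.**

*(a) Condition 3 implies $S\notin\mathrm{De}(C)$. If $S\notin \mathrm{De}(C)$, no edge of $H_0$ points from $C$ to its complement. In that case a vertex is connected to $C$ in $H$ if and only if it is connected to $C$ in $H_0$.*

*(b) Replacing $(Z,Z^T)$ by $(Z\cap K,Z^T\cap K^T)$ preserves admissibility. Among reduced designs, enlargement preserves each of the three conditions.*

*(c) If $S\notin \mathrm{De}(C)$ and $Z^T=Z$, conditions 1 and 3 hold if and only if $\{X,S\}$ is disconnected from $C$ in $H$.*

**Proof:** (a) A directed path from $C$ to $S$ contains no covariate, so it lies in $H^T$. If there is no such path, a descendant of $C$ in $H_0$ must be an ancestor of $Y$, and so belongs to $C$. A path stopped at its first vertex in $C$ then uses no edge leaving $M$.

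(b) The replacement passes to induced subgraphs of $H$ and $H^T$. For reduced designs the vertex sets are $K$ and $K^T$, so enlargement only deletes edges.

(c) By (a) we may work in $H_0$, which contains $H^T$. This gives one direction. Conversely, assume conditions 1 and 3, and suppose a path joins $S$ to $C$ in $H_0$. It does not lie in $H^T$, so one of its vertices is an ancestor of $X$ but not of $Z$. The directed path from that vertex to $X$ lies in $H_0$, contradicting condition 1. ∎

**Lemma 2.** *There is a random labelling of the simplex in which each corner gets its own label, no point with $\lambda^O=0$ gets $\mathsf O$, and every finite set $E$ satisfies*
$$\Pr(E\text{ has more than one label})\le\tfrac43 s(E),\qquad \Pr(E\text{ has }\mathsf O\text{ and another label})\le\tfrac43 t(E).$$

**Proof:** Define a measure $\mu$ on triples $(r,u,\gamma)$ as the sum of three parts.

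- **I.** $\gamma=1$, and $(r,u)$ has density $1-2u$ on $\frac12<r<1$, $0<u<\frac12$.
- **II.** $\gamma=1$, and $(r,u)$ has density $\min\{\frac12,\frac r{1-2r}\}$ on $0<r<u<\frac12$.
- **III.** $r$ has density $r-\frac14$ on $(\frac14,\frac12)$, $u=r$, and $\gamma$ is independently uniform on $[0,1]$.

The marginal density of $r$ under $\mu$ is $\frac12\min\{r,\frac12\}$ on $(0,1)$, so $\mu$ has mass $\frac3{16}$. Draw a triple from $\frac{16}3\mu$, and give the label $\mathsf O$ to the points with $\lambda^O>r$. Then toss a fair coin. On heads, label a remaining point $\mathsf A$ if $\lambda^B+\gamma\lambda^O<u$, and $\mathsf B$ otherwise. On tails, exchange the roles of $A$ and $B$.

The requirements on corners and on $\lambda^O=0$ hold. The second inequality holds because $r$ has density at most $\frac43$.

For the first, let $a,b,g$ be the minima of $\lambda^A,\lambda^B,\lambda^O$ on $E$. Put $s=1-a-b-g$ and $h=g+s$. On $E$ we have $\lambda^O\in[g,h]$ and $\lambda^B+\gamma\lambda^O\in[b+\gamma g,\,b+\gamma g+s]$, and likewise with $A,a$ in place of $B,b$. The probability of more than one label is therefore at most $\frac83\big(\int_g^h\min\{r,\frac12\}\,dr+N\big)$, where
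$$N=\mu\{r>h,\ u-\gamma g\in[b,b+s]\}+\mu\{r>h,\ u-\gamma g\in[a,a+s]\}.$$
It suffices to prove
$$N\le\int_g^h(\tfrac12-r)_+\,dr.\tag{3}$$

*Case $h\ge\frac12$.* Only part I contributes. Put $m=(\frac12-g)_+$, so that the right side of (3) is $m^2/2$. Since $m\le\frac12$ and $a+b=1-h\le\frac12$, we have $(m-a)_+^2\le m^2(1-2a)$, and similarly for $b$. Hence
$$N\le(a+b)\big[(m-a)_+^2+(m-b)_+^2\big]\le 2m^2(a+b)(1-a-b)\le m^2/2 .$$

*Case $h<\frac12$.* Put $\ell=\frac12-h$, so that $\ell+g+s=\frac12$ and the right side of (3) is $s(\ell+s/2)$. Define
$$j(\tau)=\big(\tau+\tfrac12(\ell-\tau)_+\big)\mathbf 1\{\tau>0\},\qquad F(\tau)=(\tfrac14-|\tau|)_+\,\mathbf 1\{|\tau|<\ell\}.$$
On $\{r>h\}$, the variable $\frac12-u$ has density at most $j$ under parts I and II together. Under part III it has density $F$ on the positive half-line.

Parametrize the two intervals in $N$ by $w\in[b,b+s]$ and $w'=1-g-w\in[a,a+s]$. Put $\tau=\frac12-g-w$ and $\tau'=\frac12-g-w'=-g-\tau$. In the first term of $N$ we have $\frac12-u=\tau+(1-\gamma)g$. In the second we have $\frac12-u=-(\tau+\gamma g)$. Part III thus contributes the positive and the negative portions of $[\tau,\tau+g]$, respectively. Therefore
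$$N\le\int_b^{b+s}\Lambda\,dw,\qquad \Lambda=j(\tau)+j(\tau')+\bar F,$$
where $\bar F$ is the mean of $F$ on $[\tau,\tau+g]$, or $F(\tau)$ if $g=0$.

We show that $\Lambda$ has mean at most $\ell+s/2$ on each range of $w$ below. At most one of $\tau,\tau'$ is positive and their roles are symmetric, so three ranges suffice.

(i) $\tau>\ell$. Here $\Lambda=\tau$. Overall $\tau$ runs through $[\ell-b,\ell-b+s]$, so this range, if nonempty, is an interval of length at most $s$ starting at $\ell$. The mean is at most $\ell+s/2$.

(ii) $0<\tau\le\ell$. Here $\Lambda=(\ell+\tau)/2+\bar F$ and $w=\ell+s-\tau$, so we need $\bar F\le w/2$. If $g=0$, then $F(\tau)\le(\frac14-\tau)_+\le w/2$. Otherwise, $F$ is positive on an initial piece of $[\tau,\tau+g]$ of length $y$, where $0\le y\le g$ and $y\le\ell-\tau\le w$. Then
$$g\bar F=\tfrac y2(g+w-\tau-y)\le\tfrac y2(g+w-y)\le\tfrac12gw,$$
the last step because $(g-y)(w-y)\ge0$.

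(iii) $\tau,\tau'\le0$. This range is a null set unless $g>0$. Here $\Lambda=\bar F$. Since $F$ is even and nonincreasing in $|\tau|$, we have $g\bar F\le y(\frac12-y)$ with $y=\min\{\ell,g/2\}$. If $g\le2\ell$, then
$$\bar F\le(1-g)/4\le(1+2\ell-2g)/4=\ell+s/2.$$
If $g>2\ell$, then $g\bar F\le\ell(g+s)\le g(\ell+s/2)$.

This proves (3). ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Add to $G^{pbd}$ two uniformly distributed roots $X_A,X_B$, which replace $X$ as a parent of $A$ and of $B$. Conditioning on $(X_A,X_B)=(x,x')$ gives $p^{x,x'}$.

Suppose $M_i$ is not connected to $B$ in $H$. We claim that
$$M_i\perp\{X,X_B\}\mid M_1,\dots,M_{i-1},Z,S,X_A .$$
By Lemma 1(a), the pruned graph for this statement contains no later $M_j$ and no child of $M_i$. In it, $X_A$ is isolated, $X_B$ is adjacent only to vertices of $B$, and the rest is a subgraph of $H$. The claim follows from condition 1. Consequently
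$$p^{x,x'}(m_i\mid m_{<i},z,S=1)=p^{x,x}(m_i\mid m_{<i},X=x,z,S=1)=p(m_i\mid m_{<i},X=x,z,S=1),$$
since $p^{x,x}$ and $p$ agree on $\{X=x\}$. If $M_i$ is connected to $B$, it is not connected to $A$ by condition 2, and the same argument applies with $x'$.

The product in (1) is thus $p^{x,x'}(m,y\mid z,S=1)$. Neither $Z$ nor $S$ descends from $C$, so $(Z,S)$ has the same law under $p$ and $p^{x,x'}$. Hence
$$\Psi(y)=\sum_{z^T}p^{x,x'}(y\mid z^T,S=1)\,p^{x,x'}(z^T).$$
This equals $\theta(y)$ by condition 3, because $p^{x,x'}$ factorizes according to $G^{pbd}$.

**A parity construction.** We adapt the parity counterexamples of Shpitser and Pearl (2006) and Shpitser (2013). Variables are vectors of bits, sums are modulo 2, and a variable holding no bit is constant.

Take a path $v_0,\dots,v_n$ in $G^{pbd}$. The tail of the edge between $v_{i-1}$ and $v_i$ holds an independent bit $\xi_i$, called a *key*. Vertex $v_i$ computes the *check* $\beta_i=\xi_i+\xi_{i+1}$, where $\xi_0=\xi_{n+1}=0$. Each key it needs is held by itself or by a parent. The map $\xi\mapsto\beta$ is a bijection onto the vectors with sum zero. A check is *sent* to a descendant by copying it along a directed path of $G^{pbd}$. One bit of $Y$, the *output*, is the sum of the checks sent to $Y$, including its own if it has one.

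**Necessity.** Let each key equal 1 with probability $\delta$. To obtain positivity, mix every conditional distribution with the uniform one, with weight $\eta$. We let $\eta\to0$ and then $\delta\to0$. In the first limit, probabilities conditional on an event that is possible when $\eta=0$ converge to their values at $\eta=0$.

If $X$ is disconnected from $Y$ in $H_0$, condition 1 holds. So the following cases cover every inadmissible design.

*Case 1: $X$ is connected to $Y$ in $H_0$.* Use a path from $X$ to $Y$ in $H_0$. No vertex of $Z$ holds a key. Send each check along a directed path, possibly of length zero, until it first meets $Z\cup\{X,Y,S\}$. Let $S=1$ when all checks at $S$ vanish.

Give $X$ an extra fair bit that no variable reads. Let $x,x'$ be the two values of $X$ when all keys equal 1. They differ only in the extra bit, so every pattern gives $\Psi(y)=\sum_zp(y\mid x,z,S=1)q(z)$.

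When all keys are 0, we have $Z=0$, $S=1$ and output 0. Thus $q(0)\to1$, and the $\theta$-probability of output 1 tends to 0. When all keys are 1, only $\beta_0$ and $\beta_n$ are nonzero, so the event $\{X=x,Z=0,S=1\}$ is possible. On that event the checks at $X$ sum to 1 and those at $Z$ and $S$ vanish, so the output is 1. The $\Psi$-probability of output 1 therefore tends to 1.

*Case 2: $X$ is disconnected from $Y$ in $H_0$, and condition 3 fails.* Any model that factorizes according to $G^{pbd}$ has $X\perp C\mid Z,S$. Every pattern then gives $\Psi(y)=\sum p(y\mid z^T,S=1)p(z^T)$.

Use a path from $S$ to $Y$ in $H^T$, and send each check until it first meets $Z^T\cup\{Y,S\}$. Give $X$ an extra fair bit. Let $S=1$ when the checks at $S$ sum to 1. The event $\{Z^T=0,S=1\}$ occurs when all keys are 1, and it forces output 1. Since $p(Z^T=0)\to1$, output 1 has probability tending to 1 under $\Psi$. Under $\theta$ it tends to 0.

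*Case 3: conditions 1 and 3 hold, and condition 2 fails.* Use a path in $H$ from $v_0\in A$ to $v_n\in B$. It avoids $X$ by condition 1. No vertex of $Z\cup M$ holds a key, and neither does $Y$, by Lemma 1(a). Let $X$ be a fair bit with $x=1$ and $x'=0$, and add $X$ to both $\beta_0$ and $\beta_n$.

Send the checks of ancestors of $Y$ in $G^{pbd}$ to $Y$. Send each other check until it first meets $Z\cup\{X,S\}$. It cannot end at $X$, since its route would lie in $H$ and violate condition 1. Let $S=1$ when all checks at $S$ vanish.

At $\eta=0$, the vector $(Z,M,Y,S)$ is a function of $\beta$. Under either value of $X$, the possible values of $\beta$ are all vectors with sum zero. So the set $\Omega$ of values $(m,y)$ that are possible together with $Z=0$ and $S=1$ does not depend on $X$. By induction on $i$, the limit of the product in (1) at $z=0$ is a distribution on $\Omega$, whatever the pattern. The output vanishes on $\Omega$.

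When all keys are 0, only $\beta_0$ and $\beta_n$ can be nonzero, and these stay within $C$. Hence $q(0)\to1$, and output 1 has $\Psi$-probability tending to 0. Under $p^{1,0}$, zero keys give $\beta_0=1$ and all other checks 0. So output 1 has $\theta$-probability tending to 1. ∎

### A.3 Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity we build two models with the same data and different $\theta$. In a prognostic graph, the only possible child of $X$ in $G^{pbd}$ is $S$.

Use the parity construction, discard any checks of $X$ and $S$, and send all others to $Y$. Unless stated otherwise, the keys, $X$ and $S$ are independent fair bits. Take $x=1$ and $x'=0$. For positivity, flip every stored check, every copy and the output independently with probability $\eta\in(0,\frac12)$. The output is then the sum of the retained checks $\beta_i$ plus independent noise that equals 1 with probability below $\frac12$. It suffices to make the law of that sum under $p^{x,x'}$ differ between the models.

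*Condition 3 fails.* Take a shortest path $S=v_0,\dots,v_n=Y$ in $H^T$. If it contains $X$, then $X\to S$ is an edge of $H^T$, so $v_1=X$.

- If $v_1\ne X$, put $j=1$ and $\sigma=\xi_1$.
- If $v_1=X$, put $j=2$ and $\sigma=X$. Discard $\xi_1$, and let $\xi_2$ equal $\sigma$ flipped with probability $\eta$. This joint law of $(\xi_2,X)$ can be factorized along the edge $v_2\to X$.

Let $p(\sigma=1)$ be $\frac13$ in one model and $\frac23$ in the other, and put $p(S=1\mid\sigma)=1/(4p(\sigma))$. All variables then have the same joint law given $S=1$ in both models. The set $Z^T$ holds only noisy copies of $\beta_j,\dots,\beta_{n-1}$, which are jointly uniform in both. But $\beta_j+\dots+\beta_n=\xi_j$ has different laws.

In the remaining cases condition 3 holds. Then no path of $H$ that avoids $X$ joins $S$ to $C$, because such a path would lie in $H^T$. Also, no vertex of $Z\cup M\cup\{Y\}$ is the tail of an edge of $H$, so none holds a key. The data are therefore determined by the joint law of $X$ and the retained checks.

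*Condition 1 fails.* Take a path $X=v_0,\dots,v_n\in C$ in $H$. It avoids $S$, so $v_1$ is a parent of $X$. In the first model, let $X$ be $\xi_1$ flipped with probability $\eta$, and add $X$ to $\beta_n$. This is allowed because $v_n$ is a child of $X$. In the second model, add nothing, and let $\xi_1$ equal 1 with probability $\eta$.

In both models, $X,\beta_1,\dots,\beta_{n-1}$ are independent fair bits, and $\beta_1+\dots+\beta_n$ is independent of them and equals 1 with probability $\eta$. Under $p^{x,x'}$ this sum is fair in the first model and biased in the second.

*Only condition 2 fails.* A path from $A$ to $B$ in $H$ avoids $X$ and $S$. Add $X$ to $\beta_0$ and $\beta_n$ in the first model only. In both models $\beta$ is uniform on the vectors with sum zero and is independent of $X$. Under $p^{1,0}$ its sum is 1 in the first model and 0 in the second. ∎

### A.4 Proof of Theorem 3

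By Lemma 1(b) we may restrict to reduced designs. Condition 2 is vacuous without mediation, and condition 3 is vacuous without selection. Without confounding, $K=K^T\cup\{X\}$ and any path from $X$ passes next through $S$, so condition 3 implies condition 1.

With one complication, only one condition therefore remains. It is an instance of (F1) for the hyperedges $e_v$. Use weights $c$ on $K$ for condition 1 or 2. Use weights $c+d$, with the hyperedges restricted to $K^T$, for condition 3.

For hardness, take a weighted hypergraph with three terminals. Add a private new vertex to each hyperedge, which does not change the optimum. Turn each nonterminal vertex into a covariate with $c=d=0$ and an edge to $Y$. Turn each hyperedge $e$ into a root covariate $U_e$ pointing to its members, with $c(U_e)$ equal to its weight and $d(U_e)=0$. Complete the graph as follows.

| Pair | Terminals become | Further edges |
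|---|---|---|
| Mediation, confounding | $X,M_1,Y$ | $X\to M_1\to Y$, $X\to Y$ |
| Mediation, selection | $S,M_1,Y$ | $X\to M_1\to Y$, $X\to Y$ |
| Confounding, selection | $W,S,Y$ | $X\to Y$, $W\to X$, $W\to L\to Y$ |

In the first two rows, $c(M_1)=0$, $A=\{M_1\}$ and $B=\{Y\}$. In the third, $c(W)=\infty$, $c(L)=0$ and $d(L)=\infty$. All three graphs are prognostic.

By Lemma 1(b), we may assume that every free measurement is made. A design is then determined by the set of recorded $U_e$. In the first two rows, admissibility says that removing these hyperedges disconnects the three terminals from one another. In the third, condition 1 disconnects $W$ from $Y$. The path $W\to L\to Y$ survives in $H^T$, so condition 3 disconnects $S$ from both $W$ and $Y$.

Admissible designs thus correspond to three-terminal cuts of the same cost, and (F2) applies. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** If $S\in\mathrm{De}(C)$, no design is admissible, so assume otherwise.

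Every labelling is a feasible point of (2) with the same cost. Applying Lemma 2 to an optimal solution of (2) gives a labelling of expected cost at most $4/3$ times the optimum. The result depends only on the coin, the position of $r$ among $|K|$ numbers, and the position of $(u,\gamma)$ relative to $|K|$ lines. We can list these $O(|K|^3)$ possibilities and keep the cheapest. It remains to translate designs into labellings.

Suppose $Z\subseteq K$. Then $H$ disconnects $R$ from $C$ and $A$ from $B$ if and only if some labelling is constant on every $e_v$ with $v\notin Z\cup M$. Indeed, such a labelling is constant on components of $H$. Conversely, label the components meeting $R$ by $\mathsf O$, those meeting $A$ by $\mathsf A$, and the rest by $\mathsf B$. This has two consequences.

- Take $R=\{X\}$ and omit the $d$ terms. We satisfy conditions 1 and 2 within $4/3$ of their least cost. This settles mediation with confounding.
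- Take $R=\{X,S\}$, charge $c+d$ for a covariate and $c$ for a mediator, and omit the separate $d$ terms. By Lemma 1(c), this is the problem with $Z^T=Z$, since intersecting $Z$ with $K$ preserves disconnection in $H$. We obtain the factor $4/3$. Without mediation, (F1) solves the problem exactly.

For mediation with selection, take $R=\{S\}$ and keep both costs. Discard $X$ if it is isolated. For reduced designs, $H$ is then a spanning subgraph of $H^T$. Given an admissible design, label the component of $S$ in $H^T$ by $\mathsf O$, the components of $H$ meeting $A$ by $\mathsf A$, and the rest by $\mathsf B$. This labelling costs no more than the design. Conversely, given a labelling of finite cost, record $v$ when $c(v)$ is charged, and record it for everyone when $d(v)$ is charged. Conditions 2 and 3 hold, and condition 1 follows as in A.4.

For the remaining cases, satisfy condition 3 optimally by (F1). Separately, satisfy condition 1 optimally, or conditions 1 and 2 within $4/3$. Each separate optimum is at most the joint optimum. The union of the two reduced designs is admissible by Lemma 1(b). This gives the factors $2$ and $7/3$.

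**The lower bound $4/3$.** The first two reductions in A.4 preserve cost, and their designs can be taken with $Z^T=Z$. Apply (F2).

**The lower bound $2$.** Consider labels in $\{0,1\}^2$. For each nonempty $J\subseteq\{1,2\}$, let the predicate of *type $J$* cost 1 when two labels differ in some coordinate in $J$. Type $\{1,2\}$ is $\mathbf 1\{u\neq v\}$, so (F3) applies to this family.

Take variables $(i,j)\in\{0,\dots,n\}^2$. Pin $(0,0)$ to the label $00$ and $(n,n)$ to $11$. Impose constraints

- of type $\{1\}$ and weight $2n$ between $(i,j)$ and $(i,j+1)$,
- of type $\{2\}$ and weight $2n$ between $(i,j)$ and $(i+1,j)$,
- of type $\{1,2\}$ and weight 1 between $(i,j)$ and $(i+1,j+1)$.

If no heavy constraint is violated, the first coordinate depends only on $i$ and the second only on $j$. Each changes somewhere, so at least $2n-1$ diagonal constraints are violated. The optimum is thus at least $2n-1$.

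In the basic linear program, give $(i,j)$ the law of $(\mathbf 1\{\omega<i/n\},\mathbf 1\{\omega<j/n\})$, with $\omega$ uniform on $[0,1]$. The ends of a heavy constraint have equal marginals in the relevant coordinate, so they can be coupled at no cost. The ends of a diagonal differ by moving mass $1/n$ from $00$ to $11$. The value is therefore at most $n$. By (F3), approximation within any constant below 2 is UG-hard.

Now encode an arbitrary instance of this labelling problem as a design problem for the total effect along $X\to Y$.

- For each variable $v$, create covariates $D_v$ and $L_v$ with $c=0$ and $d=\infty$. Add $D_v\to X$.
- For each constraint $e$, create a root $U_e$ with $c$ equal to its weight and $d=0$.
- For each end $v$ of $e$, create $P_{e,v}$ with $c=d=0$, and add $U_e\to P_{e,v}\to Y$. Add $P_{e,v}\leftrightarrow D_v$ if the type of $e$ contains 1. Add $L_v\to P_{e,v}$ if it contains 2.
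- If $v$ is pinned, add $D_v\leftrightarrow X$ or $D_v\leftrightarrow Y$ according as its first coordinate is 0 or 1. Add $L_v\to S$ or $L_v\to Y$ according as its second coordinate is 0 or 1.

By Lemma 1(b), assume that all free measurements are made. Let $Q$ be the set of constraints whose $U_e$ is recorded.

In $H$, the edges leaving every $D_v$, $L_v$ and $P_{e,v}$ are deleted. So condition 1 says that no chain of constraints outside $Q$, with types containing 1, joins variables pinned to different first coordinates. In $H^T$, the vertices $D_v$ and $X$ are absent, the edges leaving $P_{e,v}$ are deleted, and the edges leaving $L_v$ remain. So condition 3 says the same for the second coordinate.

The two conditions hold exactly when some assignment of labels violates only constraints in $Q$. The two problems therefore have the same optimum, and a design yields an assignment of no greater cost.

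Finally, a missing complication can be added to any of these hard instances without changing the optimum. Add a free common parent of $X$ and $Y$, a free common parent of $S$ and $Y$, or a free mediator that forms $A$ by itself. This gives the lower bounds in the last row of the table. ∎
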